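# The lightest and the smallest two-layer networks that memorize random data

Claude

*Autonomous unpublished manuscript*

**Abstract.** In 2020, Bubeck, Eldan, Lee and Mikulincer showed that a two-layer network needs total weight $\Omega(\sqrt n)$ to memorize $n$ random labels. For polynomially many well-spread points in $\mathbb R^d$, they matched this up to logarithmic factors with $\tilde O(n/d)$ neurons. We find the optimal weight and size, with their constants, for random points on the sphere when $d^{\omega(1)}\le n\le e^{o(d)}$. Let $m=\log n/\log(d/\log n)$. The least weight of an interpolating ReLU network is asymptotic to $(18\pi^3)^{1/4}\sqrt n\,m^{3/4}/\sqrt{\log m}$, and no Lipschitz non-linearity achieves $O(\sqrt n)$. Among networks whose weight has the optimal order, the fewest neurons that fit Gaussian labels to error $\epsilon$ is asymptotic to $n\log(1/\epsilon)/(d\log m)$. The two optima are incompatible: at the minimal size, the least possible weight asymptotically doubles.

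## 1 Introduction

A two-layer network with $k$ neurons and non-linearity $\psi$, and its *total weight*, are
$$f(x)=\sum_{j=1}^k a_j\psi(w_j\cdot x+b_j),\qquad \mathbf W(f)=\sum_{j=1}^k|a_j|\sqrt{\|w_j\|^2+b_j^2}.$$
Given data $(x_i,y_i)_{i\le n}$, write $\mathbf f=(f(x_i))_i$ and $\mathbf y=(y_i)_i$. We say that $f$ *$\epsilon$-memorizes* the data if $\|\mathbf f-\mathbf y\|^2\le\epsilon\|\mathbf y\|^2$.

Bubeck, Eldan, Lee and Mikulincer [1, Proposition 1] proved that $\frac12$-memorizing random signs takes weight $\Omega(\sqrt n)$ for every 1-Lipschitz $\psi$. For $n\le\mathrm{poly}(d)$ nearly orthogonal points, their harmonic network has weight $\tilde O(\sqrt n)$ and size $\tilde O(n/d)$. This leaves two questions. Is $\sqrt n$ the true order of the weight in high dimension? And is the lightest network also the smallest? Beyond the polynomial range, both answers are negative.

Throughout, $x_1,\dots,x_n$ are independent and uniform on $\mathbb S^{d-1}$, and $d\to\infty$ with
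$$\log n/\log d\to\infty,\qquad \log n/d\to0.\tag{1}$$
The second condition says that the points are nearly orthogonal. Set
$$m=\frac{\log n}{\log(d/\log n)},\qquad W_*=(18\pi^3)^{1/4}\,\frac{\sqrt n\;m^{3/4}}{\sqrt{\log m}},\qquad k_*=\frac{n}{d\log m}.$$
Labels are always independent of the points. *Random labels* are i.i.d. uniform signs or i.i.d. standard Gaussians. The conclusions of the theorems hold with probability tending to one (w.h.p.).

**The lightest network.**

**Theorem 1.** *Fix $\epsilon\in[0,1)$ and let $\psi=\mathrm{ReLU}$.*

*(i) For random labels, every $\epsilon$-memorizing network has $\mathbf W(f)\ge(1-\sqrt\epsilon-o(1))W_*$.*

*(ii) For any labels with $\|\mathbf y\|^2=(1+o(1))n$ and $\max_i|y_i|\le n^{1/5}$, some $\epsilon$-memorizing network has $\mathbf W(f)\le(1-\sqrt\epsilon+o(1))W_*$.*

*(iii) For the labels in (ii) and fixed $0<\eta\le\sqrt\epsilon$, some $\epsilon$-memorizing network has $O(k_*/\eta^2)$ neurons and $\mathbf W(f)\le(1-\sqrt\epsilon+\eta)W_*$.*

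Since (1) prescribes no rates, (i) and (ii) hold to any given accuracy and confidence once $\log n/\log d$ and $d/\log n$ exceed a large constant. For $n=d^\alpha$ with $\alpha$ large, the optimal weight therefore has order $\sqrt n\,\alpha^{3/4}/\sqrt{\log\alpha}$. For $n=e^{cd}$ with $c$ small, it has order $\sqrt n\,(\log n)^{3/4}/\sqrt{\log\log n}$.

**The smallest network is twice as heavy.**

**Theorem 2.** *Fix $\epsilon\in(0,1)$, let $\psi=\mathrm{ReLU}$, and let the labels be Gaussian.*

*(i) Some $\epsilon$-memorizing network has $(1+o(1))\log(1/\epsilon)k_*$ neurons and weight at most $(2+o(1))(1-\sqrt\epsilon)W_*$.*

*(ii) For each fixed $K$, every $\epsilon$-memorizing network of weight at most $KW_*$ has at least $(1-o(1))\log(1/\epsilon)k_*$ neurons.*

*(iii) If $k=(1+o(1))\log(1/\epsilon)k_*$, every $\epsilon$-memorizing network with at most $k$ neurons has weight at least $(2-o(1))(1-\sqrt\epsilon)W_*$.*

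Note that $k_*=o(n/d)$. Parameter counting does not forbid this, because the fit is approximate.

**Other non-linearities.** The lower bound of [1] covers all Lipschitz $\psi$. In that generality we determine how far it can be raised, to within a factor $\sqrt{12}/\pi<1.11$.

**Theorem 3.** *Fix $\epsilon\in[0,1)$ and take random labels. For every 1-Lipschitz $\psi$, every $\epsilon$-memorizing network has*
$$\mathbf W(f)\ge(1-\sqrt\epsilon-o(1))\sqrt{nm/\log m}.$$
*The triangle wave of slope $\pm1$ attains this bound up to a factor $\sqrt{12}/\pi+o(1)$.*

Thus the ReLU is heavier than the best non-linearity by a factor of order $m^{1/4}$. Unlike those of [1], our constructions need random points, and we give no efficient algorithm for them.

**Where the formula comes from.** Here is the heuristic behind the proofs. Polynomials of degree slightly below $m$ span $o(n)$ dimensions. They cannot fit random labels, and they are cheap to cancel. So only the part of a neuron above degree $m$ matters. For $\mathrm{ReLU}(\sqrt d\,u\cdot x)$ this part has $L^2$ norm $\sigma\asymp m^{-3/4}$, and it decorrelates when $u$ moves by $m^{-1/2}$. There are effectively $m^{d/2}$ independent neurons, and the best has correlation $\sigma\sqrt{nd\log m}$ with $\mathbf y$. Each has weight $\sqrt d$, so reaching correlation $n$ costs $\sqrt n/(\sigma\sqrt{\log m})$.

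**Conventions.** We fix $\delta\in(0,1/10)$ and send it to zero at the end of each proof. The letter $C$ denotes absolute constants. Put
$$m_-=\lfloor(1-\delta)m\rfloor,\qquad m_+=\lceil(1+\delta)m\rceil,\qquad A_0=(18\pi^3)^{-1/2}.$$
By (1), $m\to\infty$, $m=o(d)$, $d\,C^m=n^{o(1)}$ and $e^{-d}=n^{-\omega(1)}$. Also $m\log(d/m)\sim\log n$, so for fixed $\theta>0$,
$$\binom{d+\ell}{\ell}=n^{\theta+o(1)}\quad\text{when }\ell\sim\theta m.\tag{2}$$
Appendix A collects the facts on orthogonal polynomials that we use.

## 2 Related works

**Network size.** Baum [2] memorized binary labels with about $n/d$ threshold neurons, and [1] extended this to real labels and the ReLU. Daniely [3] and Montanari and Zhong [4] reach this size, up to logarithms, by gradient and kernel methods. Madden and Thrampoulidis [5] treat smooth activations. These works do not determine the least weight.

**Total weight.** Its role in generalization goes back to Bartlett [6]. Bach [7] studied the associated convex problem, and Celentano, Misiakiewicz and Montanari [8] proved a hardness result for it. For orthogonal data the least weight has order $\sqrt n$; see, for example, [9]. In the range (1) we know of no earlier lower bound of larger order than that of [1].

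In fixed dimension, the entropy numbers and Gelfand widths of the unit ball of $\mathbf W$ have order $n^{-1/2-3/(2d)}$, by Siegel and Xu [10] and Winckelman [11]. Siegel [12] treats the related approximation of zonoids. These results leave the optimal dependence on $d$ undetermined. Under (1) we have $n^{3/(2d)}\to1$, so they do not detect the factors found here. The law of robustness [13, 14] concerns a different quantity, the Lipschitz constant.

**Borrowed ideas.** The split into low-degree polynomials and a noise-like remainder comes from the analysis of kernel methods by Ghorbani et al. [15]. The factor $\sqrt{\log m}$ is that of spherical spin glasses of large degree [16], which behave like Derrida's random energy model [17]. Truncated second moments are a standard tool for such models [18].

Section 5 uses Wyner's soft covering idea [19], with the geometrically decaying coefficients of sparse regression codes [20]. Section 3.3 removes correlations by a weak Gaussian observation, as in Eldan [21] and El Alaoui and Montanari [22], and uses an information bound in the style of Russo and Zou [23].

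## 3 Lower bounds on memorization

We treat two classes $\mathcal H$ of 1-Lipschitz functions vanishing at $0$:

- the ReLU class $\{t\mapsto(t-b)_+-(-b)_+:|b|\le\sqrt d\}$, with $(A,\nu)=(A_0,3/2)$;
- the class of all such functions, with $(A,\nu)=(1,1)$.

By Lemma 7, the Hermite coefficients satisfy, uniformly over $\mathcal H$,
$$\sum_{j>\ell}\hat h_j^2\le(A+o(1))\,\ell^{-\nu}\qquad(\ell\to\infty).\tag{3}$$
Put $\sigma^2=Am_-^{-\nu}$. Let $\Pi$ be the orthogonal projection of $\mathbb R^n$ whose kernel consists of the evaluations of polynomials of degree at most $m_-$. By (2), this kernel has dimension at most $n^{1-\delta+o(1)}$. Define
$$v(u,h)=n^{-1/2}\,\Pi\big(h(\sqrt d\,u\cdot x_i)\big)_{i\le n},\qquad \mathcal V=\{\pm v(u,h):u\in\mathbb S^{d-1},\,h\in\mathcal H\}.$$
Up to an affine function, a neuron on the sphere equals $(\|w\|/\sqrt d)\,h(\sqrt d\,u\cdot x)$ for some $u$ and some $h\in\mathcal H$. Hence
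$$\Pi\mathbf f=\sqrt{n/d}\,\sum_j|a_j|\|w_j\|\,v_j,\qquad v_j\in\mathcal V.\tag{4}$$
All our lower bounds rest on the following description of $\mathcal V$.

**Lemma 1.** *W.h.p. over the points, $\bar\sigma:=\sup_{v\in\mathcal V}\|v\|\le(1+o(1))\sigma$. Moreover $\mathcal V\subset\mathcal N+\mathcal R$, where $\mathcal N\subset\mathcal V$ is finite, $\mathcal R$ is symmetric, and for random labels*
$$2\log|\mathcal N|\le(1+o(1))\,d\log m,\qquad \mathbb E_{\mathbf y}\sup_{r\in\mathcal R}\mathbf y\cdot r\le C\sigma\sqrt d.$$

### 3.1 The weight

**Proof of Theorem 1(i) and of the lower bound in Theorem 3.** A union bound over $\mathcal N$ and Markov's inequality for $\mathcal R$ give, w.h.p.,
$$\sup_{v\in\mathcal V}\mathbf y\cdot v\le(1+o(1))\,\sigma\sqrt{d\log m}.$$
Also $\|\Pi\mathbf y\|^2=(1+o(1))n$ w.h.p. If $f$ $\epsilon$-memorizes, then by (4),
$$(1-\sqrt\epsilon-o(1))\,n\le\|\Pi\mathbf y\|^2-\Pi\mathbf y\cdot(\mathbf y-\mathbf f)=\mathbf y\cdot\Pi\mathbf f\le(1+o(1))\,\mathbf W(f)\,\sigma\sqrt{n\log m}.$$
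Substitute the value of $\sigma$ and let $\delta\to0$. ∎

### 3.2 Counting neurons modulo polynomials

**Proof of Lemma 1.** Let $h_>$ be $h$ minus its Hermite expansion up to degree $m_-$. Replacing $h$ by $h_>$ does not change $v(u,h)$. Thus $\|v(u,h)\|^2$ and $\|v(u,h)-v(u',h)\|^2$ are at most the empirical means of
$$h_>(\sqrt d\,u\cdot x)^2\qquad\text{and}\qquad\big(h_>(\sqrt d\,u\cdot x)-h_>(\sqrt d\,u'\cdot x)\big)^2.\tag{5}$$

*Expectations.* By (A2), the expectations of (5) are at most $e^{8/d}$ times their Gaussian counterparts. The first is therefore at most $(1+o(1))\sigma^2$. With $\theta=\|u-u'\|$ we have $1-(u\cdot u')^j\le\min(2,j\theta^2/2)\le\sqrt j\,\theta$. Summing (3) over dyadic blocks bounds the second expectation by
$$C\sum_{j>m_-}\hat h_j^2\big(1-(u\cdot u')^j\big)\le C\sigma^2\sqrt m\,\theta.$$

*Concentration.* By (A1) with $z=m_-/d$,
$$\sum_{j\le m_-}H_j(t)^2\le2(ed/m_-)^{m_-}\qquad\text{for }|t|\le\sqrt d.$$
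Since $\sum_j\hat h_j^2\le1$, the functions (5) are bounded by some $M=n^{1-\delta+o(1)}$. For i.i.d. variables in $[0,M]$ with mean $\mu$, Chernoff's bound shows that the empirical mean exceeds $(1+1/d)\mu+\tau$ with probability at most $e^{-n\tau/(dM)}$. With $\tau=n^{-\delta/5}$, this is $\exp(-n^{4\delta/5-o(1)})$.

In the uniform norm on $[-\sqrt d,\sqrt d]$, the class $\mathcal H$ has an $r$-net of log-cardinality at most $C\sqrt d/r$, for $r\le1$. For the ReLU class, $\log(C\sqrt d/r)$ suffices. So the triples $(u,u',h)$ have a net of mesh $n^{-\delta/10}$ and log-cardinality at most $n^{\delta/10+o(1)}$. We take a union bound over this net and extend to all triples by
$$\|v(u,h)-v(u',h')\|\le\sqrt d\,\|u-u'\|+\|h-h'\|_\infty.\tag{6}$$
This gives $\bar\sigma\le(1+o(1))\sigma$ and
$$\|v(u,h)-v(u',h)\|\le C\sigma(\sqrt m\,\theta)^{1/2}+n^{-\delta/11}.$$
The last term can be dropped. It is dominated by the first when $\theta\ge n^{-\delta/11}$, and (6) applies otherwise.

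*Chaining.* Combine a net of the sphere of mesh $r^2/(C\sigma^2\sqrt m)$ with an $r/2$-net of $\mathcal H$. The covering numbers of $\mathcal V$ then satisfy
$$\log N(\mathcal V,r)\le\tfrac d2\log m+Cd\sigma/r\qquad(0<r\le\sigma).$$
For the class of all Lipschitz functions, we used $\sigma\ge d^{-1/2}$ here.

Let $r_0=\sigma/\sqrt{\log m}$, let $\mathcal N$ be such an $r_0$-net, and let $\mathcal R=\{v-v':v,v'\in\mathcal V,\ \|v-v'\|\le r_0\}$. Dudley's bound for subgaussian processes gives
$$\mathbb E\sup_{r\in\mathcal R}\mathbf y\cdot r\le C\int_0^{r_0}\sqrt{\log N(\mathcal V,r)}\,dr\le C\sigma\sqrt d.\qquad∎$$

### 3.3 The size, and the factor two

The next lemma holds for any finite dictionary, with no orthogonality assumption. We write $\mathsf h$, $\mathsf H$ and $\mathsf I$ for differential entropy, entropy and mutual information.

**Lemma 2.** *Fix $\epsilon\in(0,1)$. Let $\mathcal D$ be a finite subset of the unit ball of $\mathbb R^n$ with $2\log|\mathcal D|\le B^2=o(n)$. Let $\alpha_1\ge\dots\ge\alpha_k\ge0$ and $\zeta\in\mathbb R^n$ be deterministic. Suppose that random $Y\in\mathbb R^n$ and $V\in\mathcal D^k$ satisfy*
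$$\mathsf h(Y)\ge\tfrac n2\log(2\pi e)-o(n),\qquad\mathbb E\Big\|Y-\zeta-\sum_j\alpha_jV_j\Big\|^2\le(\epsilon+o(1))n.$$
*Then $kB^2\ge(\log(1/\epsilon)-o(1))n$. If $kB^2=(\log(1/\epsilon)+o(1))n$, then*
$$B\sum_j\alpha_j\ge(2-o(1))(1-\sqrt\epsilon)\,n.$$

**Proof of Theorem 2(ii) and (iii).** Fix points satisfying Lemma 1. Suppose that, along a subsequence and with probability bounded below, $\mathbf y$ is $\epsilon$-memorized by a network with $k=O(k_*)$ neurons and weight at most $W=O(W_*)$. Here $k$ and $W$ are deterministic. We may also require $\|\mathbf y\|^2=(1+o(1))n$.

Take $\mathcal D=\mathcal N/\bar\sigma$. By (4), after reordering the neurons,
$$\mathbf f=\sum_j\alpha_jV_j+e+(I-\Pi)\mathbf f,$$
where the $\alpha_j\ge0$ are nonincreasing and
$$\sum_j\alpha_j\le\bar\sigma W\sqrt{n/d},\qquad e\in W\sqrt{n/d}\;\mathrm{conv}(\mathcal R).$$
Everything except $V$ can be rounded to one of $e^{o(n)}$ values, with error $o(\sqrt n)$:

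- Round the $\alpha_j$ down to multiples of $1/n$. This leaves $e^{O(k\log n)}=e^{o(n)}$ choices.
- The set containing $e$ has Gaussian width $O(n/\sqrt{\log m})=o(n)$. By Sudakov's inequality, it has an $o(\sqrt n)$-net of size $e^{o(n)}$.
- The vector $(I-\Pi)\mathbf f$ lies in a ball of radius $3\sqrt n$ and dimension at most $n^{1-\delta+o(1)}$.

Some single choice of rounded values therefore works on an event of probability $e^{-o(n)}$. Let $Y$ be $\mathbf y$ conditioned on that event. Its density is at most $(2\pi e)^{-n/2}e^{o(n)}$, so Lemma 2 applies with $B^2=(1+o(1))d\log m$.

The first conclusion of the lemma is (ii). The second gives $W\ge(2-o(1))(1-\sqrt\epsilon)\sqrt n/(\sigma\sqrt{\log m})$, which becomes (iii) as $\delta\to0$. ∎

**Proof of Lemma 2.** Put $t_0=\log(1/\epsilon)$ and $Z=Y-\zeta-\sum_j\alpha_jV_j$. Since Gaussians maximize entropy for a given second moment,
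$$\frac{kB^2}2\ge\mathsf H(V)\ge\mathsf h(Y)-\mathsf h(Z\mid V)\ge-\frac n2\log\frac{\mathbb E\|Z\|^2-\mathbb E\|\mathbb E[Z\mid V]\|^2}{n}-o(n).$$
This proves the first claim. When $kB^2=(t_0+o(1))n$, it also shows that
$$D:=1+k\log|\mathcal D|-\mathsf H(V)=o(n),\qquad\mathbb E\|\mathbb E[Z\mid V]\|^2=o(n).\tag{7}$$

*Step 1: the small coefficients carry enough energy.* Fix $t\in(0,t_0)$, and let $J=\lfloor tn/B^2\rfloor$ and $S=\sum_{j>J}\alpha_j^2$. We claim that
$$S\ge(e^{-t}-\epsilon-o(1))\,n.\tag{8}$$
We may assume $S\le n$. Let $U=(V_j)_{j\le J}$ and $F=\sum_{j>J}\alpha_jV_j$. Let $O_s=\sqrt s\,F+g$, where $g$ is an independent standard Gaussian vector. Define
$$I(s)=\mathsf I(V;O_s\mid U),\qquad M(s)=\mathbb E\|F-\mathbb E[F\mid U,O_s]\|^2.$$
The I-MMSE identity [24] states that $I'(s)=M(s)/2$.

Draw $V'=(V'_j)_{j>J}$ afresh from the conditional law of $(V_j)_{j>J}$ given $(U,O_s)$, and put $F'=\sum_{j>J}\alpha_jV_j'$. Gaussian integration by parts gives
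$$\mathbb E[F'\cdot g]=\mathbb E\big[\mathbb E[F\mid U,O_s]\cdot g\big]=\sqrt s\,M(s).$$
Given $(U,O_s,g)$, the law of $V'$ has expected relative entropy at most $D+I(s)$ with respect to the uniform law on $\mathcal D^{k-J}$. The uniform law is a product. So the Gibbs variational inequality, followed by Jensen's inequality in each factor, gives for every $\lambda>0$
$$\lambda\sqrt s\,M(s)\le D+I(s)+\sum_{j>J}\mathbb E\log\Big(\frac1{|\mathcal D|}\sum_{v\in\mathcal D}e^{\lambda\alpha_jv\cdot g}\Big)\le D+I(s)+\frac{\lambda^2S}2.$$
Optimizing over $\lambda$ yields $\sqrt s\,M\le\sqrt{2S(D+I)}$. Hence $(\sqrt{D+I}\,)'\le\sqrt{S/(8s)}$. Integrating and substituting back,
$$\sqrt{D+I(s)}\le\sqrt D+\sqrt{Ss/2},\qquad M(s)\le S+\sqrt{2SD/s}.$$

Take $s=\sqrt{D/n}$. Then $I(s)=o(n)$ and $M(s)\le S+o(n)$. From $(U,O_s)$ one can predict $Y$ with error $Z+(F-\mathbb E[F\mid U,O_s])$. The second summand is a function of $(V,g)$, so by (7) its expected inner product with $Z$ is $o(n)$. Therefore
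$$\tfrac n2\big(\log(2\pi e)-t\big)-o(n)\le\mathsf h(Y)-\mathsf H(U)-I(s)\le\mathsf h(Y\mid U,O_s)\le\tfrac n2\log\big(2\pi e(\epsilon+S/n+o(1))\big).$$
This is (8).

*Step 2: from energy to weight.* Let $\kappa_n$ equal $\alpha_j/B$ on $((j-1)B^2/n,\,jB^2/n]$ for $j\le k$, and zero afterwards. Then $\int\kappa_n=B\sum_j\alpha_j/n$. Pass to a subsequence realizing the lower limit of this integral, which we may assume is finite.

The $\kappa_n$ are nonincreasing, so $\kappa_n(t)=O(1/t)$. By Helly's theorem, a further subsequence converges pointwise to a nonincreasing $\kappa$. By (8) and bounded convergence,
$$\int_t^{t_0}\kappa^2\ge\int_t^{t_0}e^{-\tau}\,d\tau\qquad(0<t<t_0).$$
In particular $\kappa>0$ on $(0,t_0)$. The function $1/\kappa$ is nondecreasing, so it is a positive mixture of indicators of intervals $(t,t_0)$. Hence $\int_0^{t_0}\kappa\ge\int_0^{t_0}e^{-\tau}/\kappa$. By Cauchy–Schwarz,
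$$\Big(\int_0^{t_0}\kappa\Big)^2\ge\int_0^{t_0}\kappa\int_0^{t_0}\frac{e^{-\tau}}\kappa\ge\Big(\int_0^{t_0}e^{-\tau/2}\,d\tau\Big)^2=4(1-\sqrt\epsilon)^2.$$
Fatou's lemma completes the proof. ∎

## 4 The Gibbs network

We now match the weight bound by averaging neurons under a measure tilted towards the labels.

Let $du$ denote the uniform probability measure on the sphere, and let $q=u\cdot u'$ for independent uniform $u,u'$. Norms and means of functions on $[-1,1]$ refer to the law of $q$. Such a function has an orthonormal expansion $G=\sum_\ell\hat G_\ell\sqrt{N_\ell}\,P_\ell$ in Gegenbauer polynomials. We write $G_{>\ell}$ and $G_{\le\ell}$ for its parts above and up to degree $\ell$, and
$$K_G(u\cdot u')=\int G(u\cdot x)G(u'\cdot x)\,dx=\sum_\ell\hat G_\ell^2P_\ell(u\cdot u').$$

Let $\chi(q)$ be $\mathrm{ReLU}(\sqrt d\,q)$ minus its mean. Then $\chi(u\cdot x)$ is a neuron plus a constant, of total weight at most $\sqrt d+1$. All the constants in a network merge into one neuron. Put $\sigma_+=\|\chi_{>m_+}\|_2$. Lemma 8 gives
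$$\sigma_+^2\ge(A_0-o(1))m_+^{-3/2},\qquad\|\chi_{>m_-}-\chi_{>m_+}\|_2^2\le C\delta\sigma_+^2,\qquad\|\chi_{>3m}\|_2^2\ge m^{-2}.\tag{9}$$
Set
$$\beta^2=(1-\delta)\,d\log m,\qquad c=\beta/\sqrt n,\qquad\varphi=\chi_{>m_+}/\sigma_+,\qquad\xi=K_\varphi.$$
By (9), $\sqrt d/(c\sigma_+)\le(1+C\delta)W_*$. Theorem 1(ii) therefore follows by rescaling the network in the next proposition.

**Proposition 1.** *Fix labels with $\|\mathbf y\|^2=n$ and $\max_i|y_i|\le n^{1/4}$. W.h.p. some network has $\mathbf f=\mathbf y$ and $\mathbf W(f)\le(1+o(1))\sqrt d/(c\sigma_+)$.*

### 4.1 Tilting towards the labels

By orthogonality and (2), every $G$ satisfies
$$0\le\mathbb E[K_G(q)\xi(q)]=\sum_{\ell>m_+}\frac{\hat G_\ell^2\hat\varphi_\ell^2}{N_\ell}\le\|G\|_2^2\,n^{-1-\delta+o(1)}.\tag{10}$$
Applying (A3) to each component of $\chi_{\le m_+}$ shows that $\|\varphi\|_p\le n^{o(1)}$ for every fixed $p$. The same holds for $\chi_{>m_-}$. Let $\tilde\varphi$ be $\varphi\mathbf 1\{|\varphi|\le n^{1/20}\}$ minus its mean. Then $|\tilde\varphi|\le2n^{1/20}$, and both $\|\tilde\varphi-\varphi\|_2$ and $\|K_{\tilde\varphi}-\xi\|_\infty$ are at most $n^{-\omega(1)}$.

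Define
$$\lambda_i(u)=1+c\,y_i\,\tilde\varphi(u\cdot x_i),\qquad L=\prod_i\lambda_i,\qquad L^{(i)}=L/\lambda_i.$$
The $\lambda_i$ are independent and uniformly $1+o(1)$. The covariance of $\lambda_i(u)$ and $\lambda_i(u')$ is $\rho_i(u\cdot u')$, where $\rho_i=c^2y_i^2K_{\tilde\varphi}$. Thus, uniformly in $u$ and $q$,
$$\mathbb E\lambda_i(u)=1,\qquad\sum_i|\rho_i(q)|\le S(q):=\beta^2|\xi(q)|+n^{-3/4},\qquad\sum_i\mathbb E|\lambda_i(u)-1|^3=o(1).\tag{11}$$
The following estimate, proved in Section 4.2, is the core of both constructions.

**Lemma 3.** *Let $L=\prod_i\lambda_i$ be any product of independent positive random functions satisfying (11), and let $\rho=\sum_i\rho_i$. Put $T=m^{(1-\delta/2)d/2}$ and $\tilde L=\min(L,T)$. Then $\mathbb E[L(u)-\tilde L(u)]\le e^{-d}$, and*
$$\iint\Big|\mathbb E\big[(\tilde L(u)-1)(\tilde L(u')-1)\big]-\rho(u\cdot u')\Big|\,du\,du'\le n^{-1-\delta+o(1)}.$$

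It implies that each data point feels almost only its own factor $\lambda_i$.

**Lemma 4.** *W.h.p. $\int L\,du=1+o(1)$. For any deterministic $G$, w.h.p.*
$$\sum_i\Big(\int G(u\cdot x_i)L^{(i)}(u)\,du-\mathbb EG\Big)^2\le n^{-\delta/2}\|G\|_2^2.$$

**Proof.** The first claim follows from Lemma 3, since $\mathbb E\rho(q)=0$.

For the second, let $\|G\|_2=1$ and apply Lemma 3 to $L^{(i)}$, which is independent of $x_i$. Truncating $L^{(i)}$ changes the $i$-th integral by at most $e^{-d}$ in $L^1$, which is negligible. After truncation, the $i$-th square has mean
$$\iint K_G(u\cdot u')\,\mathbb E\big[(\tilde L^{(i)}(u)-1)(\tilde L^{(i)}(u')-1)\big]\,du\,du'\le\beta^2\,\mathbb E[K_G\,\xi]+n^{-1-\delta+o(1)},$$
where we used $|K_G|\le1$. Conclude by (10) and Markov's inequality. ∎

**Proof of Proposition 1.** The Gibbs network is
$$F(x)=\frac1{c\sigma_+}\int\chi(u\cdot x)L(u)\,du.$$
Expanding the factor $\lambda_i$ gives
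$$F(x_i)=\frac1{c\sigma_+}\int\chi(u\cdot x_i)L^{(i)}(u)\,du+\frac{y_i}{\sigma_+}\int(\chi\tilde\varphi)(u\cdot x_i)L^{(i)}(u)\,du.$$
We have $\mathbb E\chi=0$ and $|\mathbb E[\chi\tilde\varphi]-\sigma_+|\le n^{-\omega(1)}$. By Lemma 4, the residual $\mathbf r=\mathbf y-\mathbf F$ satisfies $\|\mathbf r\|^2\le n^{1-\delta/3}$ w.h.p.

To remove the residual, consider $\mathbf K=(K_\chi(x_i\cdot x_j))_{i,j}$. In the semidefinite order, it dominates the corresponding matrix for $\chi_{>3m}$. That matrix has diagonal entries $\tau=\|\chi_{>3m}\|_2^2\ge m^{-2}$. Its off-diagonal part has expected squared Frobenius norm at most $n^2\tau^2/N_{\lfloor3m\rfloor}=o(\tau^2)$. So $\mathbf K\succeq I/(2m^2)$ w.h.p.

The function $Q(u)=\sum_i(\mathbf K^{-1}\mathbf r)_i\,\chi(u\cdot x_i)$ then satisfies
$$\int\chi(u\cdot x_i)Q(u)\,du=r_i,\qquad\|Q\|_2^2=\mathbf r^\top\mathbf K^{-1}\mathbf r\le n^{1-\delta/4}.$$
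Hence $\mathbf y$ lies in $(1+o(1))/(c\sigma_+)$ times the convex hull of the compact set $\{\pm(\chi(u\cdot x_i))_i:u\in\mathbb S^{d-1}\}$. Carathéodory's theorem gives a finite network of the required weight. ∎

### 4.2 The second moment

**Proof of Lemma 3.** Write $L'=L(u')$ and $\theta=\delta/4$. For $a,b>-1$,
$$(1+a)^{1+\theta}(1+b)\le1+(1+\theta)a+b+\tfrac{\theta(1+\theta)}2a^2+(1+\theta)ab+C(|a|^3+|b|^3).$$
Apply this to each factor, using (11) and $\xi(1)=1$:
$$\mathbb E[(L-\tilde L)L']\le T^{-\theta}\,\mathbb E[L^{1+\theta}L']\le\exp\Big(-\theta\log T+\tfrac{\theta(1+\theta)}2\beta^2+2S(q)+o(1)\Big).$$
The first two terms of the exponent sum to at most $-\theta\delta d\log m/8$. So the right side is at most $e^{-d+2S(q)}$. Taking $b=0$ instead gives $\mathbb E[L-\tilde L]\le e^{-d}$.

Now $0\le LL'-\tilde L\tilde L'\le(L-\tilde L)L'+L(L'-\tilde L')$. Also $\mathbb E[LL']=\prod_i(1+\rho_i)$ is within $S^2e^S$ of $1+\rho$. The integrand in the lemma is therefore at most
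$$S^2e^S+4e^{-d+2S}.\tag{12}$$
It is also at most $2T$, because $\mathbb E[\tilde L\tilde L']\le T$.

*Close pairs*, with $1-q^2\le m^{-1+\delta/4}$. The density of $q$ is at most $\sqrt d\,(1-q^2)^{(d-3)/2}$. These pairs contribute at most
$$4T\sqrt d\;m^{-(1-\delta/4)(d-3)/2}\le e^{-d}.$$

*Far pairs*, with $1-q^2>m^{-1+\delta/4}$. By (A4), $|P_\ell(q)|\le\mathbb E(q^2+(1-q^2)z^2)^{\ell/2}$. When $z^2\le1/2$, the base is at most $1-m^{-1+\delta/4}/2$. Keeping one power of the base, we get for all $\ell>m_+$
$$|P_\ell(q)|\le(q^2+2/d)\,e^{-m^{\delta/4}/4}+2e^{-(d-1)/4}.$$
The same bound holds for $|\xi(q)|$. So $S(q)=o(1+dq^2)$ uniformly over far pairs. Since $\mathbb Ee^{dq^2/4}\le C$, it follows that $\mathbb E[e^{pS};\text{far}]=O(1)$ for every fixed $p$. This handles the second term of (12).

For the first term, split according to whether $e^S\le n^\eta$, for a fixed $\eta>0$:
$$\mathbb E[S^2e^S;\text{far}]\le n^\eta\,\mathbb ES^2+n^{-2}\,\mathbb E[S^2e^{(1+2/\eta)S};\text{far}]\le n^{-1-\delta+\eta+o(1)}.$$
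The last step uses (10) with $G=\varphi$. As $\eta$ is arbitrary, the lemma follows. ∎

### 4.3 Reducing the number of neurons

When we sample neurons, most of the sampling noise has low degree. That part can be cancelled almost for free.

**Lemma 5.** *Fix the points. Let $u_1,\dots,u_k$ be independent random unit vectors, and let $\sum_jb_j^2\le n^{o(1)}$. W.h.p. the vector of values at the data of*
$$p(x)=\sum_jb_j\big(\chi_{\le m_-}(u_j\cdot x)-\mathbb E\chi_{\le m_-}(u_j\cdot x)\big)$$
*is within distance $o(\sqrt n)$ of that of a network with $o(k_*)$ neurons and weight $o(\sqrt n)$.*

**Proof.** Let $\Gamma=\sum_{\ell\le m_-}N_\ell P_\ell$ and $Q(u)=\sum_jb_j(\Gamma(u\cdot u_j)-\mathbb E\Gamma(u\cdot u_j))$. Then
$$p(x)=\int\chi(u\cdot x)Q(u)\,du,\qquad\mathbb E\|Q\|_2^2\le\sum_jb_j^2\sum_{\ell\le m_-}N_\ell\le n^{1-\delta+o(1)}.$$
Replace the integral by an average over $\lceil n^{1-\delta/2}\rceil$ fresh uniform directions. Since $|\chi|\le\sqrt d+1$, the mean squared error at each point is at most $n^{-\delta/2+o(1)}$. The expected weight is at most $n^{(1-\delta)/2+o(1)}$. Apply Markov's inequality. ∎

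**Proof of Theorem 1(iii).** Rescale so that $\|\mathbf y\|^2=n$, and fix $t\ge1$. Let $Z=\int L\,du$, and draw $k=\lceil t/c^2\rceil=O(tk_*)$ directions independently from $L\,du/Z$. With $b_j=Z/(c\sigma_+k)$, the network $\sum_jb_j\chi(u_j\cdot x)$ has mean $F$ and weight at most $(1+C\delta)W_*$. Also $\sum_jb_j^2\le2/(t\sigma_+^2)$.

Lemma 5 cancels the fluctuation coming from $\chi_{\le m_-}$. Lemma 4 with $G=\chi_{>m_-}^2$, together with (9), shows that w.h.p.
$$\int\chi_{>m_-}(u\cdot x_i)^2L(u)\,du\le C\sigma_+^2\qquad\text{for all }i.$$
So the remaining fluctuation has expected squared norm at most $Cn/t$.

Taking $t=C'/\eta^2$ with $C'$ large, we obtain a network with $\|\mathbf f-\mathbf y\|\le\eta\sqrt n/2$. Multiply it by $1-\sqrt\epsilon+\eta/2$ and take $\delta$ small. ∎

## 5 The random network

To reach the optimal size, we show that a network with independent uniform directions, plus noise of variance about $\epsilon$, is nearly a standard Gaussian vector. Read backwards, this says that Gaussian labels are close to such a network.

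Write $\Phi(u)=(\tilde\varphi(u\cdot x_i))_i$ and $\alpha=\sqrt{1-c^2}$. Let $\gamma_n$ be the standard Gaussian measure and $\mathcal W_2$ the quadratic Wasserstein distance. We need only one step of the construction.

**Lemma 6.** *Let $u$ be uniform and let $z\sim\gamma_n$ be independent of it. W.h.p. over the points, the law $\mu$ of $c\,\Phi(u)+\alpha z$ satisfies $\mathcal W_2(\mu,\gamma_n)\le n^{-1/2-\delta/4}$.*

**Proof of Theorem 2(i).** Take $\delta$ so small that $s:=\sqrt\epsilon-2\delta^{1/4}>0$. Let $k$ be the least integer with $\alpha^k\le s$, so that $k\sim\log(1/s^2)\,k_*/(1-\delta)$. For independent uniform $u_1,\dots,u_k$, put
$$Y_k=\sum_{j=1}^kc\,\alpha^{j-1}\Phi(u_j)+\alpha^kz.$$
Given the points, $Y_k$ has the law of $c\,\Phi(u)+\alpha Y_{k-1}$ with $u$ independent of $Y_{k-1}$. By Lemma 6 and induction, its distance from $\gamma_n$ is at most $kn^{-1/2-\delta/4}=o(\sqrt n)$. We may therefore couple it with the labels so that $\|\mathbf y-Y_k\|=o(\sqrt n)$ w.h.p. In this coupling, $(u_1,\dots,u_k,z)$ remains independent of the points.

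Consider the network
$$f(x)=\frac c{\sigma_+}\sum_{j=1}^k\alpha^{j-1}\chi(u_j\cdot x),$$
and split $\chi$ by degree.

- Degrees above $m_+$ contribute $Y_k-\alpha^kz$, up to an error $o(1)$ w.h.p.
- Degrees in $(m_-,m_+]$ contribute a sum of independent centered vectors. By (9) and $\sum_jc^2\alpha^{2j-2}\le1$, its expected squared norm is at most $C\delta n$. So its norm is at most $\delta^{1/4}\sqrt n$ with probability at least $1-C\sqrt\delta$.
- Degrees up to $m_-$ are cancelled by Lemma 5.

With probability at least $1-C\sqrt\delta-o(1)$, the corrected network has error at most $(s+\delta^{1/4}+o(1))\sqrt n\le\sqrt\epsilon\,\|\mathbf y\|$. It has $k+o(k_*)$ neurons. Its weight is at most
$$(\sqrt d+1)\frac c{\sigma_+}\cdot\frac{1-\alpha^k}{1-\alpha}+o(\sqrt n)\le2(1-s)(1+C\delta)W_*,$$
because $1-\alpha\sim c^2/2$. Let $\delta\to0$. ∎

**Proof of Lemma 6.** By Mehler's formula, the density of $\mu$ with respect to $\gamma_n$ is $p(\mathbf y)=\int L(u)\,du$, where now $L=\prod_i\lambda_i$ with
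$$\lambda_i(u)=\sum_{j\ge0}c^jH_j\big(\tilde\varphi(u\cdot x_i)\big)H_j(y_i)>0.$$
Expectations below are over the points and an independent $\mathbf y\sim\gamma_n$.

We first check (11). We have $\mathbb E\lambda_i=1$ and $\rho_i=\sum_{j\ge1}c^{2j}K_{H_j\circ\tilde\varphi}$. By (A1) with $z=n^{-1/10}$, we have $|H_j\circ\tilde\varphi|\le Cn^{j/20}$. So the terms with $j\ge2$ contribute at most $n^{-4/5+o(1)}$ to $\sum_i|\rho_i|$. Gaussian hypercontractivity gives $\|H_j\|_3\le2^{j/2}$, and hence $\|\lambda_i-1\|_3\le Ccn^{1/20}$. This proves (11).

Moreover, since $\mathbb E\tilde\varphi=0$ and $|\mathbb E\tilde\varphi^2-1|\le n^{-\omega(1)}$,
$$\mathbb E\rho(q)=n\sum_{j\ge1}c^{2j}\big(\mathbb E\,H_j(\tilde\varphi)\big)^2\le n^{-3/2}.$$
With $\tilde p=\int\tilde L\,du$, Lemma 3 now gives
$$\mathbb E(\sqrt p-1)^2\le2\,\mathbb E(\tilde p-1)^2+2\,\mathbb E(p-\tilde p)\le n^{-1-\delta+o(1)}.$$

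To pass to relative entropy, let $M=e^{2\beta^2}$. The quantity $p\log p-p+1$ is at most $C(\sqrt p-1)^2\log M$ when $p\le M$, and at most $p^2\log M/M$ otherwise. Since $\mathbb Ep^2\le\mathbb EL^2\le e^{\beta^2+1}$, we obtain
$$\mathbb E\,\mathrm{KL}(\mu\,\|\,\gamma_n)\le n^{-1-\delta+o(1)}.$$
Markov's inequality and Talagrand's inequality $\mathcal W_2(\mu,\gamma_n)^2\le2\,\mathrm{KL}(\mu\,\|\,\gamma_n)$ [25] finish the proof. ∎

## A Hermite and Gegenbauer polynomials

Let $H_j$ be the Hermite polynomials, orthonormal for the standard Gaussian density $\gamma$. For jointly Gaussian standard variables $X,Y$ with correlation $r$, we have $\mathbb E[H_j(X)H_{j'}(Y)]=\delta_{jj'}r^j$. Mehler's formula says that $\sum_jc^jH_j(t)H_j(y)$ is the density at $y$ of $N(ct,1-c^2)$ with respect to $N(0,1)$. On the diagonal it gives
$$\sum_jz^jH_j(t)^2=(1-z^2)^{-1/2}e^{zt^2/(1+z)}\le2e^{zt^2}\qquad(0<z\le1/2).\tag{A1}$$

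For uniform $x$, a two-dimensional projection of $\sqrt d\,x$ has density
$$\frac{d-2}{2\pi d}\Big(1-\frac{\|t\|^2}d\Big)_+^{(d-4)/2}\le e^{8/d}\cdot\frac{e^{-\|t\|^2/2}}{2\pi}.\tag{A2}$$
The inequality follows by evaluating the ratio at its maximum, $\|t\|^2=4$.

**Lemma 7.** *The bound (3) holds for both classes.*

**Proof.** For 1-Lipschitz $h$ we have $\sum_jj\hat h_j^2=\mathbb E\,(h')^2\le1$, which gives (3).

For the ReLU with bias $b$, two integrations by parts give $\hat h_j=e_{j-2}(b)/\sqrt{j(j-1)}$, where $e_j=H_j\gamma$. These functions satisfy $e_j'=-\sqrt{j+1}\,e_{j+1}$ and $e_{j+1}'=\sqrt{j+1}\,e_j-b\,e_{j+1}$. Hence $(e_j^2+e_{j+1}^2)'=-2b\,e_{j+1}^2$, and $e_j^2+e_{j+1}^2$ is largest at $b=0$.

Now $H_j(0)=0$ for odd $j$, while $H_j(0)^2=2^{-j}\binom j{j/2}\sim\sqrt{2/(\pi j)}$ for even $j$. Uniformly in $b$,
$$\hat h_j^2+\hat h_{j+1}^2\le\frac{1+o(1)}{2\pi j^2}\sqrt{\frac2{\pi j}}=(3A_0+o(1))\,j^{-5/2}.$$
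Summing over $j=\ell+1,\ell+3,\dots$ gives $(A_0+o(1))\ell^{-3/2}$. ∎

Let $P_\ell$ be the Gegenbauer polynomials of $\mathbb S^{d-1}$, normalized by $P_\ell(1)=1$. Let $N_\ell=\frac{2\ell+d-2}{d-2}\binom{\ell+d-3}\ell$ be the dimension of the spherical harmonics of degree $\ell$. It increases with $\ell$ and obeys the estimate (2). We have
$$\int P_\ell(u\cdot x)P_{\ell'}(u'\cdot x)\,dx=\delta_{\ell\ell'}\,P_\ell(u\cdot u')/N_\ell.$$
The spherical Laplacian acts by $\Delta G=(1-q^2)G''-(d-1)qG'$, and $\Delta P_\ell=-\ell(\ell+d-2)P_\ell$. We also use
$$\|P_\ell\|_p\le(p-1)^{\ell/2}\|P_\ell\|_2\qquad(p\ge2),\tag{A3}$$
$$P_\ell(q)=\mathbb E\big(q+\mathrm i\sqrt{1-q^2}\,z\big)^\ell,\tag{A4}$$
where $z$ is a coordinate of a uniform point of $\mathbb S^{d-2}$. Formula (A4) is Laplace's representation. For (A3), apply Gaussian hypercontractivity to the polynomial $\|g\|^\ell P_\ell(g_1/\|g\|)$, and note that the $L^p$ norm of the radial factor is at least its $L^2$ norm.

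**Lemma 8.** *For the ReLU, $\hat\chi_\ell=0$ for odd $\ell\ge3$, and $\hat\chi_\ell^2\sim3A_0\ell^{-5/2}$ uniformly over even $\ell\in[m_-,\sqrt{md}]$. Consequently (9) holds.*

**Proof.** As distributions, $\Delta q_+=\delta_0-(d-1)q_+$, where $\delta_0$ is the Dirac mass. Let $c_d\sim\sqrt{d/(2\pi)}$ be the density of $q$ at $0$. Pairing with $P_\ell$ gives, for $\ell\ge2$,
$$\hat\chi_\ell^2=\frac{d\,c_d^2\,N_\ell P_\ell(0)^2}{(\ell-1)^2(\ell+d-1)^2}.$$
By (A4), $P_\ell(0)$ vanishes for odd $\ell$. For even $\ell$ in the stated range, it gives
$$N_\ell P_\ell(0)^2=2^{-\ell}\binom\ell{\ell/2}\,\frac{2\ell+d-2}{d-2}\prod_{0\le j<\ell/2}\frac{d-2+2j}{d-1+2j}\sim\sqrt{\frac2{\pi\ell}}.$$
This proves the asymptotic formula. Summing it gives (9), since $\sqrt{md}/m\to\infty$. ∎

## B The triangle wave

**Proof of the upper bound in Theorem 3.** Let $\Lambda$ be the odd $2\pi$-periodic triangle wave with $\Lambda(t)=t$ on $[-\pi/2,\pi/2]$, so that
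$$\Lambda(t)=\frac4\pi\sum_{j\text{ odd}}(-1)^{(j-1)/2}\,\frac{\sin jt}{j^2}.$$
Put $\omega^2=(1+2\delta)m$ and $\chi(q)=\Lambda(\omega\sqrt d\,q)/\omega$. Then $\chi$ is centered, $|\chi|\le\sqrt d$, and $\chi(u\cdot x)$ is a single neuron of weight $\sqrt d$. Beyond these facts, the proof of Proposition 1 uses only that $\|\chi_{>3m}\|_2^2\ge m^{-2}$. It remains to check this bound and to compute $\sigma_+$.

Uniformly in $R\ge\sqrt{md}$,
$$\|(\Delta+R^2)\sin(Rq)\|_2=\|R^2q^2\sin(Rq)-(d-1)Rq\cos(Rq)\|_2\le\sqrt3R^2/d+\sqrt d\,R=o(R^2).$$
So, up to $o(1)$ in $L^2$, the function $\sin(Rq)$ lies in the degrees $\ell$ with $\ell(\ell+d-2)=(1+o(1))R^2$. Take $R=j\omega\sqrt d$. Up to $o(1)$, the first Fourier term of $\omega\chi$ lies in degrees $(m_+,3m]$. Since the Fourier coefficients are summable, the sum of the other terms lies in degrees above $3m$, again up to $o(1)$.

By (A2), $\sqrt d\,q$ converges to a Gaussian in total variation. As $\omega\to\infty$, the variable $\omega\sqrt d\,q$ becomes uniform modulo $2\pi$. Therefore
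$$\omega^2\sigma_+^2\to\frac{\pi^2}{12},\qquad\omega^2\|\chi_{>3m}\|_2^2\to\frac{\pi^2}{12}-\frac8{\pi^2}>0.$$
After normalizing the labels, Proposition 1 gives an interpolating network of weight at most
$$(1+o(1))\,\frac{\sqrt{12}}\pi\sqrt{\frac{1+2\delta}{1-\delta}}\sqrt{\frac{nm}{\log m}}.$$
Multiply it by $1-\sqrt\epsilon$ and let $\delta\to0$. ∎
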